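\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}

\title{One Light Additional Manipulator Suffices for\\
Borda Manipulation in Stable-Matching of Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stable-matching instance with $k$ agents on each side, in which one
agent is a team that forms its preference order by a Borda vote. A coalition
inside the team would like the Gale-Shapley algorithm to assign the team a
particular partner. Schmerler, Hazon and Kraus proved that this problem is
NP-complete. They also showed that, whenever a manipulation exists, one can be
found efficiently with one additional manipulator if the team proposes, and
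with two if it receives proposals.

We strengthen both guarantees, and we allow the voters to have weights. On
either side, whenever a manipulation exists, we find one in polynomial time
with a single additional manipulator whose weight is an $O(\log k/k)$ fraction
of the largest weight in the coalition. Any fixed fraction in $(0,1]$ also
suffices, with a polynomial that depends on the fraction. The fraction $1/k$
cannot be achieved unless P${}={}$NP, so our bound is optimal up to a factor
of $O(\log k)$. For the receiving side we also give a simple greedy algorithm
which, in the original unweighted model, needs one additional manipulator
instead of two.
\end{abstract}

\section{Introduction}

A matching market pairs the agents of one set with the agents of another
according to their preferences. In the model of Gale and Shapley~\cite{GS}
there are $k$ men and $k$ women. The Gale-Shapley (GS) algorithm, in which the
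men propose, finds a matching that no man and woman would jointly abandon.
Schmerler, Hazon and Kraus~\cite{SHK} pointed out that an agent in such a
market is often a team, which has to vote on the list that it submits.

For example, take a course in which groups of students are assigned to
advisors, and each group ranks the advisors by the Borda rule. A few members
of one group may have agreed on the advisor that they want. Making this
advisor the Borda winner may be beyond their power, and it may also be
unnecessary, since other advisors may turn the group down. If the group is on
the side that receives proposals, it may even be insufficient, since the rest
of the list determines who proposes. The coalition therefore has to control
the ranking, and not only its winner.

Deciding whether the coalition can succeed is NP-complete on both sides of the
market~\cite{SHK}, so it is natural to ask how much help an efficient
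algorithm needs. The algorithms of~\cite{SHK} need one additional manipulator
on the men's side and two on the women's side. This is substantial help for a
small coalition: the hard instances have only two manipulators, and on the
women's side the coalition is then doubled.

In this paper, we show that a vanishing fraction of one vote is enough on both
sides. We allow arbitrary positive weights, and we denote by $u$ the largest
weight of a manipulator. Given a manipulable instance, we find a successful
manipulation in polynomial time with one additional manipulator of weight
\[
O\!\left(\frac{\log k}{k}\right)\cdot u ,
\]
whatever the size of the coalition (Theorems~\ref{thm:men}
and~\ref{thm:women}). For each fixed $\eps\in(0,1]$, the weight $\eps u$ is
achievable in polynomial time for all $k$. On the other hand, the known
hardness of Borda manipulation rules out the weight $u/k$ unless P${}={}$NP.
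The constant in our bound is large, and the algorithm solves linear programs.
We therefore also give a greedy algorithm for the women's side that uses one
additional manipulator of weight $u$ (Theorem~\ref{thm:greedy}). For
unweighted voters, this lowers the number of additional manipulators from two
to one, which is the least possible number unless P${}={}$NP.

This work thus makes two contributions. It determines, up to a logarithmic
factor, the additional weight that efficient manipulation requires in this
model. It also provides a tool for weighted Borda elections in general: any
attainable system of lower and upper bounds on the scores can be met in
polynomial time up to an error of $O(u\log k)$ (Theorem~\ref{thm:scores}).

\section{Related Work}

Coalitional manipulation of Borda is NP-complete for weighted voters with
three candidates~\cite{CSL}, and for unweighted voters with two
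manipulators~\cite{BNW,DKNW}. Zuckerman et al.~\cite{ZPR} introduced
approximation by additional manipulators. Their greedy algorithm, in which each
manipulator ranks the rivals in the reverse order of their current scores,
needs additional weight $u$. Xia et al.~\cite{XCP} treated general scoring
rules with $k-2$ additional manipulators. Brelsford et al.~\cite{BFHSS} gave an
approximation scheme for the scores when the number of candidates is fixed.
Keller et al.~\cite{KHH} rounded a configuration linear program, and
approximated the highest score of a rival under Borda within
$O(T\sqrt{k\log k})$, where $T$ is the total weight of the coalition. All of
these works aim to make one candidate the winner, which is a special case of
our setting. In this case Theorem~\ref{thm:pattern} reduces the additional
weight of~\cite{ZPR} to $O(u\log k/k)$. The error in Theorem~\ref{thm:scores}
has $u$ in place of $T$, and $\log k$ in place of $\sqrt{k\log k}$.

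In the GS algorithm, a man cannot gain by misreporting~\cite{DF,Roth}. A woman
can, and her manipulations were analyzed by Teo et al.~\cite{TST} and by Vaish
and Garg~\cite{VG}. Our starting point is the work of Schmerler et
al.~\cite{SHK}. We take from it the model, the idea of keeping a set of rivals
below one candidate, and the role of the second-best proposal on the women's
side. Our greedy algorithm is a variant of their Algorithm~4, with a different
analysis.

Several of our techniques also have earlier sources. The configuration program,
and the repair of its rounded solution by sorting, follow Keller et
al.~\cite{KHH}. The rounding itself follows the repeated grouping of Karmarkar
and Karp~\cite{KK}. Mao et al.~\cite{MWW} proved that convex order
characterizes the sums of three or more standard uniform random variables, and
the proof of Lemma~\ref{lem:spread} establishes a weighted analogue of their
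result. That proof uses a reduction to distributions with two atoms, which is
familiar from the theory of majorization~\cite{MWW,KMS}, and projections of a
spherically symmetric vector, which are familiar from the theory of joint
mixability~\cite{WPY}.

\section{Preliminaries}

Let $M$ be the set of men and $W$ the set of women, where $|M|=|W|=k\ge2$. Each
agent has a strict order over the whole opposite side, and the matching is
computed by the men-proposing GS algorithm. One agent, a man $\hat m$ or a woman
$\hat w$, is a team. We call the agents of the opposite side \emph{candidates},
and we denote their set by $C$.

A \emph{vote} is a bijection $\ell:C\to\{0,\dots,k-1\}$, where the favorite
candidate gets $k-1$. A voter of weight $\omega$ gives $\omega\ell(c)$ points to
$c$. Let $s(c)$ be the number of points that $c$ gets from the honest voters.
The manipulators are $R=\{1,\dots,n\}$, where $n\ge1$. Their weights
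$\omega_1,\dots,\omega_n$ are positive rationals, listed in binary, and
$u=\max_r\omega_r$. Given a profile $(\ell_r)$ of the manipulators, we write
\[
x(c)=\sum_r\omega_r\ell_r(c),\qquad S(c)=s(c)+x(c).
\]
The team ranks the candidates by decreasing $S$, and ties are broken by a fixed
order. The model of~\cite{SHK} is the case in which every voter has weight $1$.

\begin{definition}[coalitional MnM-m and MnM-w, following~\cite{SHK}]
The input consists of the honest votes, the weights, the orders of all the
agents other than the team, and a preferred candidate. In MnM-m the team is
$\hat m$ and the preferred candidate is $w^*$. In MnM-w they are $\hat w$ and
$m^*$. A profile of the manipulators is \emph{successful} if the GS algorithm
matches the team with the preferred candidate.
\end{definition}

For a rational $\eps\in(0,1]$, let $R_\eps$ be the coalition $R$ together with
one more manipulator, numbered $0$, whose weight is $\eps u$.

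\begin{definition}\label{def:approx}
An algorithm is an \emph{$\eps$-additive approximation} if
\begin{enumerate}
\item it returns either false or a successful profile for $R_\eps$, and
\item it does not return false when $R$ has a successful profile.
\end{enumerate}
\end{definition}

On both sides, we will express success by requirements of the following form.

\begin{definition}
A \emph{pattern} is a triple $(A,d,B)$, where $d\in C$, the sets
$A,B\subseteq C\setminus\{d\}$ are disjoint, and $|A|\le1$. An order
\emph{satisfies} the pattern if it ranks $A$ above $d$ and all of $B$ below $d$.
\end{definition}

Finally, let $\gamma\in\mathbb R^q$ be non-decreasing, and let $y$ be a vector
with $q$ entries. We say that $y$ \emph{covers} $\gamma$ if, for every $j$, any
$j$ entries of $y$ sum to at least $\gamma_1+\dots+\gamma_j$. It covers $\gamma$
\emph{exactly} if, in addition, equality holds for $j=q$. If $y$ covers $\gamma$
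and $y'$ covers $\gamma'$, then $y+y'$ covers $\gamma+\gamma'$. Let
$\rho_q=(0,1,\dots,q-1)$. The points given by voters of total weight $T$ cover
$T\rho_k$ exactly, and so does any convex combination of such vectors.

We write $z^+=\max(z,0)$, and logarithms are to base $2$. The lemmata that are
not quoted from earlier work are proved in Appendix~\ref{app:proofs}.

\section{Manipulating the Team's Order}

We first study the election inside the team, without reference to the matching.

\subsection{Prescribed Scores}

Suppose that each candidate $c$ has a closed interval $J_c$, with rational or
infinite endpoints, and that we look for a profile with $x(c)\in J_c$ for every
$c$. We use the following relaxation.

\begin{definition}
A \emph{fractional profile} for weights $v_1,\dots,v_N$ assigns to each
candidate $c$ a probability distribution $\lambda_c$ over vectors
$p\in\{0,\dots,k-1\}^N$, such that
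\[
\sum_{c\in C}\lambda_c\{p:p_i=j\}=1\qquad\text{for all }1\le i\le N,\ 0\le j\le k-1 .
\]
The \emph{values} of $c$ are the numbers $\sum_iv_ip_i$ for $p$ in the support of
$\lambda_c$.
\end{definition}

Algorithm~\ref{alg:scores} has three phases. Phase~1 fixes votes greedily until
the remaining weight is below $9u$. Phase~2 partitions the remaining
manipulators into \emph{blocs}. The members of a bloc cast the same vote, so a
bloc acts as one voter with their total weight. Phase~3 finds a fractional
profile for the blocs and rounds it.

\begin{algorithm}[htbp]
\small
\DontPrintSemicolon
\caption{Meeting prescribed scores}\label{alg:scores}
\tcp{phase 1:}
$T\leftarrow\sum_r\omega_r$\;
\If{$T\ge9u$}{
 find a doubly stochastic matrix $(D_{cj})_{c\in C,\,0\le j<k}$ such that
 $y(c):=T\sum_j jD_{cj}\in J_c$ for all $c$; \Return false if there is none\;
 \While{$T\ge9u$}{
  $r\leftarrow$ a manipulator who has no vote yet\;
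  let $\ell_r$ give $0,\dots,k-1$ to the candidates in non-decreasing order of $y$\;
  $y\leftarrow y-\omega_r\ell_r$ and $T\leftarrow T-\omega_r$\;
 }
 $J_c\leftarrow\{y(c)\}$ for all $c$\;
}
\tcp{phase 2:}
rename the remaining manipulators so that $\omega_1\ge\dots\ge\omega_{n'}$, and
let $T_i=\omega_i+\dots+\omega_{n'}$\;
$f\leftarrow$ the first $i$ with $T_i\ge8\omega_i$, or $n'+1$ if there is none\;
make each remaining manipulator a bloc, and call those from $f$ on the \emph{tail} blocs\;
\While{two tail blocs have total weight at most $T_f/8$}{merge them into one tail bloc\;}
let $v_1,\dots,v_N$ be the weights of the blocs, where $v_i=\omega_i$ for $i<f$\;
\tcp{phase 3:}
apply Lemma~\ref{lem:lp} to the blocs, with each $J_c$ extended by $5u$ at both
ends; \Return false if no fractional profile is found\;
round it by Lemma~\ref{lem:round}, and give the vote of each bloc to its members\;
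\Return the votes of all the manipulators\;
\end{algorithm}

\begin{theorem}\label{thm:scores}
Algorithm~\ref{alg:scores} runs in polynomial time. There is an absolute constant
$K_0$ such that, if some profile has $x(c)\in J_c$ for all $c$, then the
algorithm returns a profile in which every $x(c)$ is within $K_0u\log k$ of $J_c$.
\end{theorem}

The proof uses Lemmata~\ref{lem:peel}--\ref{lem:round}, and the idea is as
follows. Rounding a fractional profile causes a small error when the weights
decrease geometrically. The weights can fail to decrease in this way only where
many manipulators of small relative weight remain. Such manipulators can
fractionally approximate any point in the convex hull of their score vectors, and
they can still do so after they are merged into at most $16$ blocs.

The first lemma justifies phase~1. We will use it again on the women's side.

\begin{lemma}\label{lem:peel}
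Let $\alpha,\gamma\in\mathbb R^q$ be non-decreasing, and suppose that for some $g$,
\[
\alpha_{j+1}-\alpha_j\le g\le\gamma_{j+1}-\gamma_j\qquad(1\le j<q).
\]
If $y_1\le\dots\le y_q$ and $y$ covers $\alpha+\gamma$, then $y-\alpha$ covers $\gamma$.
\end{lemma}

The next lemma justifies the merging in phase~2. It is needed only as an
existence statement.

\begin{lemma}\label{lem:spread}
Let $v_1,\dots,v_N$ be positive weights with sum $T$, each at most $T/8$. If
$y\in\mathbb R^C$ covers $T\rho_k$ exactly, then there is a fractional profile in
which all the values of each candidate $c$ are within $T/2$ of $y(c)$.
\end{lemma}

The last two lemmata supply the procedures of phase~3.

\begin{lemma}\label{lem:lp}
Let $v_1,\dots,v_N$ be positive rational weights with sum less than $9u$. There is
a polynomial-time procedure with the following property. If some fractional
profile has all the values of each $c$ in a given interval $[L_c,U_c]$, then the
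procedure returns a rational fractional profile, with explicitly listed supports,
that has all the values of each $c$ in $[L_c-u,U_c+u]$.
\end{lemma}

\begin{lemma}\label{lem:round}
Given a rational fractional profile for $v_1,\dots,v_N$ with explicitly listed
supports, we can find in polynomial time votes $\ell_1,\dots,\ell_N$ such that, for
each $c$, the sum $\sum_iv_i\ell_i(c)$ is within $O(\log k)\cdot\sum_ii^2v_i$ of one
of the values of $c$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:scores}]
The matrix $D$ is found by linear programming, and each loop runs at most $n$
times. The running time thus follows from Lemmata~\ref{lem:lp}
and~\ref{lem:round}. Fix a profile that meets all the intervals. We first claim
that, after phase~2, the blocs have a fractional profile whose values are within
$5u$ of the current intervals $J_c$.

Suppose that the initial total weight is at least $9u$. The weighted average of
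the permutation matrices of the fixed profile is a feasible $D$, so the algorithm
finds some $D$. A doubly stochastic matrix is a convex combination of permutation
matrices, and thus $y$ covers $T\rho_k$ exactly. Each iteration preserves this
property, by Lemma~\ref{lem:peel} with $\alpha=\omega_r\rho_k$,
$\gamma=(T-\omega_r)\rho_k$ and $g=u$. At the end, $8u\le T<9u$. Hence $f=1$, every
bloc has weight at most $T/8$, and the claim follows from Lemma~\ref{lem:spread}.

Otherwise, phase~1 changes nothing. If there are no tail blocs, the fixed profile
itself proves the claim. If there are, let $y$ be the vector of points that the
manipulators $f,\dots,n'$ give in the fixed profile. It covers $T_f\rho_k$ exactly,
and every tail bloc has weight at most $T_f/8$. Apply Lemma~\ref{lem:spread} to the
tail blocs, and extend each vector in the support of $\lambda_c$ by the scores
$\ell_1(c),\dots,\ell_{f-1}(c)$ of the fixed profile. The claim follows, since
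$T_f/2<5u$.

Therefore, phase~3 finds a fractional profile whose values are within $6u$ of the
current intervals. We now bound the rounding error. When the merging stops, at
most one tail bloc has weight at most $T_f/16$, so there are at most $16$ tail
blocs. For $i<f$ we have $\omega_i>T_i/8$, and thus $T_i\le9u(7/8)^{i-1}$ for all
$i\le\min(f,n')$. Consequently,
\[
v_i\le9u\,(7/8)^{i-16}\quad(1\le i\le N),\qquad\text{and}\qquad\sum_ii^2v_i=O(u).
\]
By Lemma~\ref{lem:round}, the points that the blocs give to $c$ are within
$O(u\log k)$ of the current $J_c$. If phase~1 fixed some votes, adding them back
gives a total within $O(u\log k)$ of the initial $y(c)$, which lies in the original
interval.
\end{proof}

\subsection{Patterns}

We now use the additional manipulator to absorb the error of
Theorem~\ref{thm:scores}. Let $K=96(K_0+1)$.

\begin{theorem}\label{thm:pattern}
Given a pattern, call a profile successful if the team's order satisfies the
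pattern. This problem has the following $\eps$-additive approximations.
\begin{enumerate}
\item One that runs in polynomial time when $\eps$ is part of the input and
$K\log k/k\le\eps\le1$.
\item For each fixed $\eps\in(0,1]$, one that runs in polynomial time for all $k$.
\end{enumerate}
\end{theorem}

One vote cannot place $d$ far from all the other candidates, so the additional
vote does not create a large margin by itself. It does create one when it is
combined with a small change in the vote of a heaviest manipulator.

\begin{lemma}\label{lem:slack}
Let $12/k\le\eps\le1$ and $\Delta=\eps ku/48$. If $R$ can make the team's order
satisfy $(A,d,B)$, then $R_\eps$ has a profile in which $S(a)\ge S(d)+\Delta$ for
$a\in A$, and $S(d)\ge S(b)+\Delta$ for all $b\in B$.
\end{lemma}

For a bounded number of candidates we use rounding and dynamic programming, in
the manner of~\cite{BFHSS}.

\begin{lemma}\label{lem:small}
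For fixed $k$ and $\eps$, we can list in polynomial time profiles for $R_\eps$ that
produce every order of the team that $R$ can produce.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
Assume that $K\log k/k\le\eps\le1$, and let $E=K_0u\log k$. Then $\eps k\ge12$ and
$\Delta\ge2E+2u$. For each $\theta\in\{0,u,2u,\dots,(n+1)ku\}$, set $H=s(d)+\theta$,
and run Algorithm~\ref{alg:scores} on $R_\eps$ with the intervals that express
\begin{equation}\label{eq:box}
H\le S(d)\le H+u,\qquad S(a)\ge H+\Delta\ \ (a\in A),\qquad
S(b)\le H+u-\Delta\ \ (b\in B).
\end{equation}
The other candidates are unrestricted. Return an output that satisfies the
pattern, or false if there is none.

Suppose that $R$ has a successful profile. The profile of Lemma~\ref{lem:slack}
satisfies~\eqref{eq:box} for $\theta=u\lfloor x(d)/u\rfloor$. The largest weight in
$R_\eps$ is $u$, so for this $\theta$ the output violates each inequality
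in~\eqref{eq:box} by at most $E$. All the differences $S(a)-S(d)$ and $S(d)-S(b)$
are then at least $\Delta-u-2E>0$, and the pattern is satisfied.

If $\eps$ is fixed and $\eps<K\log k/k$, then $k$ is bounded by a constant. In this
case we test the profiles of Lemma~\ref{lem:small}.
\end{proof}

\section{Men's Side}

We return to the matching, and start with a team $\hat m$ that makes proposals.

\begin{theorem}\label{thm:men}
For coalitional MnM-m with weighted voters, the following hold.
\begin{enumerate}
\item There is a polynomial-time $\eps$-additive approximation for inputs with
$K\log k/k\le\eps\le1$.
\item For each fixed $\eps\in(0,1]$, there is a polynomial-time $\eps$-additive
approximation for all $k$.
\item Unless P${}={}$NP, there is no polynomial-time $\eps$-additive approximation
with $\eps=\eps(k)\le1/k$, even if $|R|=2$ and all the original voters have weight $1$.
\end{enumerate}
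\end{theorem}

The first statement, together with the second one for $\eps=1$, gives a single
polynomial-time algorithm with $\eps=O(\log k/k)$ for all $k$. The proof relies on
two known results.

\begin{theorem}[due to~\cite{DF,Roth}]\label{thm:sp}
In the men-proposing GS algorithm, no man can obtain a partner whom he prefers by
changing only his own reported order.
\end{theorem}

\begin{theorem}[due to~\cite{BNW,DKNW}]\label{thm:np}
Given unweighted votes and a candidate $d$, it is NP-complete to decide whether two
more votes can make the Borda score of $d$ at least as high as that of every other
candidate.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:men}]
Let $Q$ be the set of women that $\hat m$ obtains under at least one order. By
Theorem~\ref{thm:sp}, under any order he obtains the woman of $Q$ whom that order
ranks highest. We can thus test whether $w\in Q$ by one run of the GS algorithm,
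with an order that starts with $w$. If $w^*\notin Q$, we return false. Otherwise, a
profile is successful exactly when the team's order satisfies
$(\emptyset,w^*,Q\setminus\{w^*\})$. The first two statements now follow from
Theorem~\ref{thm:pattern}.

For the third, take an instance of Theorem~\ref{thm:np} as the election of the team.
Let $d$ be the preferred candidate, and let it win all ties. Let every candidate rank
the team first, and complete the other orders arbitrarily. By stability, the team is
matched with the first candidate in its order. Hence, on a yes-instance, an
$\eps$-additive approximation returns a profile. Conversely, suppose that it returns a
profile, so that $S(d)-S(c)\ge0$ for all $c$. Deleting the additional vote changes each
difference by at most $\eps(k-1)<1$. The resulting differences are integers, so they
are non-negative, and we have a yes-instance.
\end{proof}

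\section{Women's Side}

We turn to a team $\hat w$ that receives proposals. Here the coalition must also cause
$m^*$ to propose, and for this purpose it has to promote a second man.

\subsection{Coalitional Manipulation}

Despite this extra requirement, the bounds are the same as on the men's side.

\begin{theorem}\label{thm:women}
For coalitional MnM-w with weighted voters, the following hold.
\begin{enumerate}
\item There is a polynomial-time $\eps$-additive approximation for inputs with
$K\log k/k\le\eps\le1$.
\item For each fixed $\eps\in(0,1]$, there is a polynomial-time $\eps$-additive
approximation for all $k$.
\item Unless P${}={}$NP, there is no polynomial-time $\eps$-additive approximation
with $\eps=\eps(k)\le1/k$, even if $|R|=2$ and all the original voters have weight $1$.
\end{enumerate}
\end{theorem}

Let $o(\succ)$ be the set of men who propose to $\hat w$ when her order is $\succ$. If
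$|o(\succ)|=1$ for some $\succ$, then the GS algorithm never consults her order, and she
has the same partner under all orders. One run detects and solves this case. From now
on we assume that $|o(\succ)|\ge2$ for every $\succ$.

\begin{lemma}[due to~{\cite[Corollary~2]{SHK}}, based on~\cite{VG}]\label{lem:second}
Let $a$ and $d$ be the best and the second-best men of $o(\succ)$ according to $\succ$.
If they are also, respectively, the best and the second-best men of $o(\succ)$ according
to $\succ'$, then $o(\succ')=o(\succ)$, and $\hat w$ is matched with $a$ under $\succ'$.
\end{lemma}

This yields a description of all the orders that lead to $m^*$.

\begin{lemma}\label{lem:list}
We can compute in time $O(k^3)$ a list of at most $k-1$ patterns of the form
$(\{m^*\},d,B)$, such that $\hat w$ is matched with $m^*$ if and only if her order
satisfies one of them.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:women}]
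For the first two statements, apply Theorem~\ref{thm:pattern} to each pattern of
Lemma~\ref{lem:list}, and return any profile that is found. The reduction in the proof of
Theorem~\ref{thm:men} uses only the stability of the matching, so it proves the third
statement as well.
\end{proof}

\subsection{Greedy Manipulation}

For $\eps=1$, neither linear programming nor dynamic programming is needed. A
\emph{placement} is a vector $p=(p_1,\dots,p_n)$ that specifies the score of $d$ in each
vote of $R$. Start with the zero vector, and increase $p_1,p_2,\dots,p_n,p_1,p_2,\dots$ by
one in turn, until all the entries equal $k-1$. Let $\Pi$ be the resulting sequence of
$n(k-1)+1$ placements. Algorithm~\ref{alg:greedy} tries every pattern with every placement
in $\Pi$, and ranks the men of $B$ in the reverse order of their current scores.

\begin{algorithm}[htbp]
\small
\DontPrintSemicolon
\caption{Greedy manipulation with one additional manipulator of weight $u$}\label{alg:greedy}
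\ForEach{pattern $(\{m^*\},d,B)$ of Lemma~\ref{lem:list} and placement $p\in\Pi$}{
 $p_0\leftarrow k-2$, $\omega_0\leftarrow u$ and $S\leftarrow s$\;
 \For{$r=1,2,\dots,n$ and finally $r=0$}{
  in $\ell_r$, give the score $p_r$ to $d$ and the highest free score to $m^*$\;
  give the $|B|$ lowest free scores, in increasing order, to the men of $B$ in
  non-increasing order of $S$\;
  complete $\ell_r$ arbitrarily, and set $S\leftarrow S+\omega_r\ell_r$\;
 }
 \If{the team's order satisfies the pattern}{\Return $(\ell_0,\dots,\ell_n)$\;}
}
\Return false\;
\end{algorithm}

\begin{theorem}\label{thm:greedy}
Algorithm~\ref{alg:greedy} is a $1$-additive approximation for coalitional MnM-w with
weighted voters, and it uses $O(n^2k^3\log k)$ arithmetic operations.
\end{theorem}

The difficulty is that $d$ may be placed among the men of $B$, which leaves a hole in the
scores that they receive. However, consecutive scores still differ by at most two, and this
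is enough for Lemma~\ref{lem:peel}.

\begin{proof}
There are $O(nk^2)$ iterations, each of which takes $O(nk\log k)$ operations. A returned
profile is successful by Lemma~\ref{lem:list}. Suppose that $R$ has a successful profile
$(\ell^*_r)$, with points $x^*$, and let $(\{m^*\},d,B)$ be a listed pattern that it
satisfies. Let $T=\sum_{r=1}^n\omega_r$, $t=x^*(d)$ and $q=|B|\le k-2$. All sums over $r$
below are over $R$.

Along $\Pi$, the total $t'=\sum_r\omega_rp_r$ grows from $0$ to $T(k-1)$ in steps of at most
$u$, and it passes through $T(k-2)$. We choose a placement as follows.
\begin{enumerate}
\item If $t\le T(k-2)$, take the first placement with $t'\ge t$. Then $t'<t+u$, and
$p_r\le k-2$ for all $r$. Hence $m^*$ gets $T(k-1)\ge x^*(m^*)$ points from $R$.
\item If $t>T(k-2)$, take the last placement with $t'\le t$. Then $t'>t-u$, and
$p_r\ge k-2$ for all $r$. Hence $m^*$ gets $T(2k-3)-t'\ge T(2k-3)-t\ge x^*(m^*)$ points
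from $R$.
\end{enumerate}
In both cases $|t-t'|<u$. The additional vote ranks $m^*$ first and $d$ second, so at the end
\[
S(m^*)-S(d)\ge s(m^*)+x^*(m^*)-s(d)-t'+u>s(m^*)+x^*(m^*)-s(d)-t\ge0 .
\]

It remains to compare $d$ with $B$, so assume that $q\ge1$. Let $\alpha^r$ list the $q$
lowest scores other than $p_r$, in increasing order. These are the scores that $\ell_r$ gives
to $B$. Consecutive entries of $\alpha^r$ differ by at most $2$, and its first $j$ entries sum
to $\binom j2+(j-p_r)^+$. By the same count, any $j$ men of $B$ get from $(\ell^*_r)$ at least
\[
\sum_r\omega_r\Big(\tbinom j2+\big(j-\ell^*_r(d)\big)^+\Big)\ \ge\ T\tbinom j2+(Tj-t)^+
\]
points. The integers $p_1,\dots,p_n$ differ by at most one, so the numbers $j-p_r$ do not take
both signs, and $\sum_r\omega_r(j-p_r)^+=(Tj-t')^+$. This is at most $(Tj-t)^+$ in the first
case, and it is zero in the second. Therefore, the restriction of $x^*$ to $B$ covers
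$\sum_r\omega_r\alpha^r$.

Let $H=s(d)+t+u(q-1)$, and consider the vector $y=(H-S(b))_{b\in B}$ as the votes are cast.
Initially $y(b)\ge x^*(b)+u(q-1)$, since $s(b)+x^*(b)\le s(d)+t$. The constant vector with
entries $u(q-1)$ covers $2u\rho_q$. Thus, $y$ initially covers
\[
\sum_r\omega_r\alpha^r+2u\rho_q .
\]
Vote $r$ subtracts $\omega_r\alpha^r$ from $y$, with the entries of $y$ taken in non-decreasing
order. Applying Lemma~\ref{lem:peel} with $g=2u$ to each of the $n$ votes, we get that $y$
covers $2u\rho_q$ after the last of them. The $j$-th smallest entry of $y$ is at least the
average of the $j$ smallest entries, and hence at least $u(j-1)$. This is exactly what the
additional vote subtracts from it. So at the end, for every $b\in B$,
\[
S(b)\le H\le s(d)+t+u(k-3)<s(d)+t'+u(k-2)=S(d).\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}

For a team that votes by Borda, the additional weight that efficient manipulation requires is
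$O(u\log k/k)$ on both sides of the market, and the weight $u/k$ is not enough unless
P${}={}$NP. If all the voters are unweighted, one additional manipulator suffices on both sides,
so the difference between the two guarantees of~\cite{SHK} is not inherent in the problem.

The main question that remains is whether the factor $\log k$ is necessary. In our proof it
comes only from the number of rounds in Lemma~\ref{lem:round}. We also made no attempt to reduce
the constant $K$, or the dependence of the running time on a fixed $\eps$. Finally, it would be
interesting to obtain similar guarantees for other scoring rules, and for coalitions that are
spread over several teams.

\appendix
\section{Table of Notations}

\begin{center}
\begin{tabular}{|l|l|}
\hline
$C$, $k$ & The side opposite to the team, and its size\\
$R$, $n$ & The coalition, and its size\\
$\omega_r$, $\ell_r$ & The weight and the vote of manipulator $r$\\
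$u$ & The largest weight in $R$\\
$R_\eps$ & $R$ with an additional manipulator of weight $\eps u$\\
$s(c)$, $x(c)$, $S(c)$ & The points of $c$ from the honest voters, the manipulators, and both\\
$(A,d,B)$ & The requirement that $A$ is above $d$ and $B$ is below $d$\\
$\rho_q$ & The vector $(0,1,\dots,q-1)$\\
$v_1,\dots,v_N$ & The weights of the blocs\\
$o(\succ)$ & The men who propose to $\hat w$ when her order is $\succ$\\
\hline
\end{tabular}
\end{center}

\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:peel}}
\begin{proof}
Let $z=y-\alpha$. For $X\subseteq\{1,\dots,q\}$, let
$F(X)=\sum_{i\in X}z_i-(\gamma_1+\dots+\gamma_{|X|})$. We need to show that $F\ge0$. This holds
for the initial segments $\{1,\dots,j\}$, including the empty one, since $y$ covers
$\alpha+\gamma$.

Among the minimizers of $F$, choose a set $X$ of the largest size $j$. If $X$ is not an initial
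segment, there is an $i\notin X$ with $i+1\in X$, and $1\le j<q$. From $F(X\cup\{i\})>F(X)$ we
get $z_i>\gamma_{j+1}$. From $F(X\setminus\{i+1\})\ge F(X)$ we get $z_{i+1}\le\gamma_j$. Thus
$z_i-z_{i+1}>g$. But $y_i\le y_{i+1}$ gives $z_i-z_{i+1}\le\alpha_{i+1}-\alpha_i\le g$, a
contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spread}}
\begin{proof}
Let $I$ be an interval of positive length, and let $\phi_I$ be the increasing affine map from
$[0,1]$ onto $I$. Consider a distribution with atoms $z_1<\dots<z_q$ and positive probabilities
$\pi_1,\dots,\pi_q$. We call it \emph{admissible} for $I$ if
\begin{equation}\label{eq:adm}
\sum_{j\le t}\pi_jz_j\ \ge\ \int_0^{\pi_1+\dots+\pi_t}\phi_I(\xi)\,d\xi\qquad(1\le t\le q),
\end{equation}
with equality for $t=q$. We call it \emph{realizable} on $I$ if it is the distribution of
$\frac1T\sum_iv_iZ_i$ for some random variables $Z_1,\dots,Z_N$, each uniform on $I$ and not
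necessarily independent. Steps 1--3 show that every admissible distribution is realizable, and
Step~4 deduces the lemma.

\medskip\noindent\emph{Step 1: balanced weights.}
Call positive numbers $\beta_i$ \emph{balanced} if each is at most half of their sum $\beta$.
For balanced numbers and any $\tau\in[0,1]$, there are random variables $X_i$ and $Y$, each
uniform on $[-1,1]$, such that
\begin{equation}\label{eq:mix}
\sum_i\beta_iX_i=\tau\beta Y .
\end{equation}
To see this, let $e_i$ range over the unit vectors of $\mathbb R^3$. The length of
$\sum_i\beta_ie_i$ is $\beta$ when all the $e_i$ coincide. It is $0$ for some choice, since
balanced numbers are the side lengths of a closed, possibly degenerate, polygon. By continuity,
$\sum_i\beta_ie_i=\tau\beta e$ for some unit vectors $e_i$ and $e$. Let $\Theta$ be uniform on
the unit sphere. By Archimedes' theorem, its inner product with any unit vector is uniform on
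$[-1,1]$. Take $X_i=\langle\Theta,e_i\rangle$ and $Y=\langle\Theta,e\rangle$.

\medskip\noindent\emph{Step 2: at most two atoms.}
Both notions are invariant under increasing affine maps, so let $I=[-1,1]$. If $q=2$, put
$\pi=\pi_1$. Admissibility says that the mean is zero and that $z_1\ge\pi-1$. Hence
$z_1=\tau(\pi-1)$ and $z_2=\tau\pi$ for some $\tau\in(0,1]$. If $q=1$, the atom is $0$, and we
take $\tau=0$ and $\pi=1/2$.

Distribute the weights $v_i$ among three groups, by adding each one to a currently lightest
group. The totals $V_1,V_2,V_3$ differ by at most $T/8$. Each of them is therefore at least
$T/4$, and so each is at most $T/2$. Thus, the weights inside each group are balanced, and so
are $V_1,V_2,V_3$.

Choose the interval $[-1,2\pi-1]$ with probability $\pi$, and the interval $[2\pi-1,1]$
otherwise. By~\eqref{eq:mix} with a zero right-hand side, after an affine change, we can draw
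$Y_1,Y_2,Y_3$, each uniform on the chosen interval, such that $\frac1T\sum_gV_gY_g$ is its
midpoint. Overall, each $Y_g$ is uniform on $[-1,1]$, and $\frac1T\sum_gV_gY_g$ equals $\pi-1$
with probability $\pi$ and equals $\pi$ otherwise.

For each group $g$, Step~1 gives a joint distribution of uniform variables $(X_i)_{i\in g}$ and
$Y$ with $\sum_{i\in g}v_iX_i=\tau V_gY$. Draw $(Z_i)_{i\in g}$ from the conditional
distribution of $(X_i)_{i\in g}$ given $Y=Y_g$. Then each $Z_i$ is uniform on $[-1,1]$, and
$\frac1T\sum_iv_iZ_i=\frac\tau T\sum_gV_gY_g$ has the required distribution.

\medskip\noindent\emph{Step 3: more atoms.}
We use induction on $q$, for all intervals at once. Let $q\ge3$. Suppose first
that~\eqref{eq:adm} is an equality for some $t<q$, and let $P=\pi_1+\dots+\pi_t$. The
distribution conditioned on the first $t$ atoms is admissible for $\phi_I([0,P])$, and the
distribution conditioned on the other atoms is admissible for $\phi_I([P,1])$. Both are
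realizable by induction. Use the first realization with probability $P$, and the second one
otherwise. Each $Z_i$ is then uniform on $I$, as needed.

Now suppose that~\eqref{eq:adm} is strict for all $t<q$. Since $q\ge3$, there is a non-zero
vector $\delta$ with $\sum_j\delta_j=\sum_j\delta_jz_j=0$. Move the probability vector in the
direction $\delta$ until, for the first time, a probability vanishes or one of the strict
inequalities becomes an equality. This must happen, since $\delta$ has entries of both signs. Do
the same in the direction $-\delta$. Both resulting distributions are admissible. Each of them
has fewer atoms or falls under the previous paragraph, so both are realizable on $I$. The
original distribution is a mixture of the two, and the same mixture of their realizations
realizes it.

\medskip\noindent\emph{Step 4: the fractional profile.}
Let $I=[-\frac12,k-\frac12]$, so that $\int_0^{j/k}\phi_I=\binom j2/k$. Since $y$ covers
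$T\rho_k$ exactly, the distribution of $y(c)/T$ for a uniformly random candidate $c$ is
admissible for $I$. Let $Z_1,\dots,Z_N$ realize it. Given these variables, choose $c$ uniformly
among the candidates with $y(c)=\sum_iv_iZ_i$. Then $c$ is uniform on $C$.

Let $p_i$ be the integer nearest to $Z_i$, which is unique with probability one. It is uniform on
$\{0,\dots,k-1\}$, and $|\sum_iv_ip_i-y(c)|\le T/2$. Let $\lambda_c$ be the conditional
distribution of $p$ given $c$. Then $\sum_c\lambda_c\{p:p_i=j\}=k\Pr[p_i=j]=1$ for all $i$
and $j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lp}}
\begin{proof}
Let $\eta=u/N$. Build a layered graph with nodes $(i,z)$, for integers $0\le i\le N$ and
$0\le z\le9Nk$. For each $j\in\{0,\dots,k-1\}$, put an arc with label $j$ from $(i-1,z)$ to
$(i,z+\lfloor v_ij/\eta\rfloor)$ whenever both nodes exist. Parallel arcs are allowed. Through
their labels, the paths from $(0,0)$ to layer $N$ correspond to the vectors
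$p\in\{0,\dots,k-1\}^N$. If the path of $p$ ends at $(N,z)$, then
\begin{equation}\label{eq:grid}
\eta z\le\sum_iv_ip_i<\eta z+u .
\end{equation}
Consider the following linear program, which has polynomial size. Each candidate $c$ sends one
unit of its own flow from $(0,0)$ to the nodes $(N,z)$ with $\eta z\in[L_c-u,U_c]$. For all $i$
and $j$, the total flow of all the candidates on the arcs with label $j$ that enter layer $i$
is $1$.

By~\eqref{eq:grid}, the assumed fractional profile gives a feasible solution. Find a rational
solution, and decompose the flow of each candidate into polynomially many paths. These paths form
a fractional profile, and by~\eqref{eq:grid} the values of $c$ lie in $[L_c-u,U_c+u]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Let $N'=\min(N,k)$. Introduce a variable $\xi_{c,p}\ge0$ for each $c$ and each $p$ in the support
of $\lambda_c$. The given profile satisfies
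\[
\sum_p\xi_{c,p}=1\quad(c\in C),\qquad\sum_{c,p:\,p_i=j}\xi_{c,p}=1\quad(i\le N',\ 0\le j<k).
\]
Pass to a vertex of this polytope. A vertex has no more positive variables than there are
equations, so at most $k+k^2$ variables are positive.

We now work in rounds. Freeze the variables that equal $0$ or $1$, and suppose that $F>0$ variables
remain. A candidate with a remaining variable has at least two of them, so at most $F/2$ candidates
are involved. For each $i\le N'$, sort the remaining variables by $p_i$, and cut the list into
consecutive segments of exactly $8i^2$ variables, leaving fewer than $8i^2$ at the end. Consider the
non-negative assignments to the remaining variables that preserve the sum of each involved candidate
and the sum of each segment. They form a non-empty polytope, which is defined by at most
\[
\frac F2+\sum_{i\ge1}\frac F{8i^2}<\frac{3F}4
\]
equations. Pass to a vertex of it. Fewer than $3F/4$ variables are now fractional, so all the
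variables are integral after $L=O(\log k)$ rounds. Each round multiplies the common denominator by
at most the absolute determinant of a $0/1$ matrix of polynomial size, so the process takes
polynomial time. At the end, each $c$ has exactly one vector $p^c$ with $\xi_{c,p^c}=1$.

Fix $i\le N'$ and $-1\le j<k$. The sum of the variables with $p_i\le j$ is $j+1$ before the first
round. In a round, the remaining variables in this sum consist of whole segments and of fewer than
$8i^2$ other variables, each of which stays in $[0,1]$. Therefore, the number
$n_j=|\{c:p^c_i\le j\}|$ satisfies $|n_j-(j+1)|\le8i^2L$.

Let $\ell_i$ give $0,\dots,k-1$ to the candidates in non-decreasing order of $p^c_i$. If $p^c_i=j$,
then $n_{j-1}\le\ell_i(c)\le n_j-1$, and so $|\ell_i(c)-p^c_i|\le8i^2L$. For $i>N'$, take any vote
$\ell_i$; then $|\ell_i(c)-p^c_i|<k<i^2$. Multiplying by $v_i$ and summing over $i$ completes the
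proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slack}}
\begin{proof}
Start with a profile of $R$ that satisfies the pattern, so that $S(a)\ge S(d)$ for $a\in A$ and
$S(d)\ge S(b)$ for $b\in B$. Let $h=\lfloor\eps k/12\rfloor$. Then $h\ge1$ and $h\ge\eps k/24$, so it
suffices to obtain margins of $hu/2$.

Take the vote of a manipulator of weight $u$, and list the candidates outside $A\cup\{d\}$ from the
bottom up. There are at least $k-2$ of them. Cut the list into consecutive segments of $2h$
candidates, leaving fewer than $2h$ at the end. In each segment, exchange the $i$-th candidate with
the $(h+i)$-th one, for $1\le i\le h$. Let $G$ be the set of candidates that moved down. Each of them
loses at least $hu$ points. The scores of $A\cup\{d\}$ do not change, and every other candidate gains
at most $(h+2)u$ points. Moreover, $|G|\ge k/2-1-h$, and since $\eps\le1$,
\[
\eps|G|\ge\eps k/2-1-h\ge5h-1\ge2h+2 .
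\]

Let $g=\lfloor h/(2\eps)\rfloor$, which is at most $|G|$. The additional manipulator ranks, from the
top: the set $A$, then $g$ members of $G$, then $d$, then the rest of $G$, and then everyone else. We
check the three kinds of margins.
\begin{enumerate}
\item For $a\in A$, we have $S(a)-S(d)\ge\eps(g+1)u\ge hu/2$.
\item For $b\in B\cap G$, we have $S(d)-S(b)\ge(h-\eps g)u\ge hu/2$.
\item For $b\in B\setminus G$, we have
$S(d)-S(b)\ge\big(\eps(|G|-g)-h-2\big)u\ge hu/2$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:small}}
\begin{proof}
Let $\eta=\eps u/(2n)$. The \emph{signature} of votes $\ell_1,\dots,\ell_i$ is the vector
$\big(\sum_{r\le i}\lfloor\omega_r\ell_r(c)/\eta\rfloor\big)_{c\in C}$. There are at most
$(2n^2k/\eps+1)^k$ signatures. For $i=1,\dots,n$ in turn, we store one sequence of $i$ votes for each
attainable signature, by extending each stored sequence of $i-1$ votes in all $k!$ ways. Finally, we
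list every stored profile of $R$ with every possible additional vote. For fixed $k$ and $\eps$, this
takes polynomial time.

Suppose that some profile of $R$ produces the order $\succ$. The stored profile with the same
signature gives each candidate the same score up to an error of less than $n\eta=\eps u/2$. Hence
$S(c)-S(c')>-\eps u$ in the stored profile whenever $c\succ c'$. If the additional manipulator votes
$\succ$, each such difference grows by at least $\eps u$ and becomes positive. The team's order is
then $\succ$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:list}}
\begin{proof}
For each man $d\ne m^*$, fix an order $\succ_d$ that starts with $m^*,d$, and compute $o(\succ_d)$ by
one run of the GS algorithm, in time $O(k^2)$. If $m^*,d\in o(\succ_d)$, list the pattern
$(\{m^*\},d,o(\succ_d)\setminus\{m^*,d\})$.

If an order $\succ$ satisfies this pattern, then Lemma~\ref{lem:second}, applied from $\succ_d$ to
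$\succ$, shows that $\hat w$ is matched with $m^*$ under $\succ$. Conversely, suppose that she is
matched with $m^*$ under $\succ$. Then $m^*$ is the best man of $o(\succ)$; let $d$ be the second-best
one. Lemma~\ref{lem:second}, applied from $\succ$ to $\succ_d$, gives $o(\succ_d)=o(\succ)$. Thus, the
pattern of $d$ is listed, and $\succ$ satisfies it.
\end{proof}

\end{document}
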